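# Generic Uniqueness at All Strictly Feasible Budgets with an Increasing Objective: Three Constraints versus Four

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be continuous and strictly increasing on $[0,S]$, and fix a continuous $g:[0,S]\to\mathbf R^k$. We maximize $\int f\,d\mu$ over probability distributions subject to $\int g\,d\mu\le C$, and ask whether a generic such $f$ yields a unique solution at all strictly feasible budgets $C$ at once. For $k\le3$ it always does. For $k\ge4$ it does if $g$ has finite $p$-variation for some $p<(k-1)/(k-2)$. For $k\ge 4$ and each $p>(k-1)/(k-2)$, there is a $1/p$-Hölder $g$ for which *every* continuous strictly increasing $f$ has multiple solutions at some strictly feasible budget.

Keywords: Linear Programming, Genericity, Sard's Theorem

JEL number: C61

## 1 The problem

Let $\mathcal M$ be the set of probability distributions on $[0,S]$, and let $g=(g_1,\dots,g_k):[0,S]\to\mathbf R^k$ be continuous. Inequalities between vectors, strict or weak, are meant in every coordinate. Given a continuous objective $f$ and a budget $C\in\mathbf R^k$, consider

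$$\max_{\mu\in\mathcal M}\int f\,d\mu\qquad\text{s.t.}\qquad\int g\,d\mu\le C.\tag{P}$$

The budget is *strictly feasible* if $\int g\,d\mu<C$ for some $\mu\in\mathcal M$. Call $f$ *determinate* if P has exactly one solution at every strictly feasible budget. Let $\mathcal F$ be the set of continuous strictly increasing functions on $[0,S]$, with the supnorm. It is a $G_\delta$ subset of $C[0,S]$, hence a Baire space.

For $k=1$ and $f\in\mathcal F$, Persico [13] obtains uniqueness under a generic condition on $g\circ f^{-1}$. His condition does not involve $C$, so it covers all budgets at once. We ask whether a generic increasing objective remains determinate when there are several constraints and these are held fixed.

The answer depends on the number of constraints and on their roughness. Recall that $g$ has *finite $p$-variation* if the sums $\sum_i|g(x_{i+1})-g(x_i)|^p$ are bounded over all partitions of $[0,S]$. Every $1/p$-Hölder function has this property.

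**Proposition 1**

*(a) If $k\le3$, then for every continuous $g$ there is a dense $G_\delta$ subset of $\mathcal F$ all of whose members are determinate.*

*(b) If $k\ge4$, the same holds for every continuous $g$ that has finite $p$-variation for some $1\le p<\frac{k-1}{k-2}$.*

*(c) If $k\ge4$ and $p>\frac{k-1}{k-2}$, there is a $1/p$-Hölder $g$ for which no member of $\mathcal F$ is determinate.*

*For the objectives in (a) and (b), the solution at each strictly feasible budget is supported on at most $k+1$ points.*

For a fixed feasible set, generic uniqueness is known in great generality: see Mañé [6], Jenkinson et al. [5], and, with constraints, Motonaga and Shinoda [8] and Guo and McGoff [4]. Their exceptional sets depend on the feasible set, so they do not cover a continuum of budgets. Bernard and Contreras [2] bound the dimension of the set of optimizers uniformly over a finite-dimensional family of objectives, such as the Lagrangeans of P. That bound does not give uniqueness in P.

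Part (a) rests on a planar Sard theorem for differences of convex functions, in the spirit of Pavlica and Zajíček [11]. The same authors [12] connect such functions with segments on convex surfaces. Part (c) starts from a convex version of Whitney's [15] function that is nonconstant on an arc of critical points. The main task there is to make a single arc defeat all increasing objectives, however singular.

## 2 A sufficient condition for uniqueness in problem P

For $I\subset\{1,\dots,k\}$, let $g^I$ be $g$ with the coordinates outside $I$ set to zero. A *tie* for a continuous $f$ consists of a set $I$, a vector $u\in\mathbf R^k$, distinct points $x_0,\dots,x_n$ with $1\le n\le k+1$, and nonzero numbers $\lambda_0,\dots,\lambda_n$, such that each $x_j$ maximizes $f-u\cdot g^I$ on $[0,S]$ and

$$\sum_j\lambda_j=0,\qquad\sum_j\lambda_j\,g^I(x_j)=0.\tag{1}$$

Let $\mathcal T(g)$ be the set of continuous functions that have a tie.

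**Lemma 2** *A continuous $f\notin\mathcal T(g)$ is determinate, and its solution at each strictly feasible budget is supported on at most $k+1$ points.*

**Proof:** Strict feasibility provides a Lagrange multiplier $u\ge0$. Put $I=\{i:u_i>0\}$. Every solution $\mu$ is concentrated on $A=\arg\max(f-u\cdot g^I)$ and satisfies $\int g_i\,d\mu=C_i$ for $i\in I$.

The vectors $(1,g^I(x))$, $x\in A$, are linearly independent, because a minimal dependent subfamily would give a tie. So $A$ has at most $k+1$ points, and the equations above, with $\mu(A)=1$, determine their weights. $\diamondsuit$

**Lemma 3** *The pairs $(f,g)$ with $f\in\mathcal T(g)$ form an $F_\sigma$ set in the supnorm. If $f\in\mathcal F$, then in any tie the vectors $g^I(x_j)$ are pairwise distinct, and $n\ge2$.*

**Proof:** Fix $I$, $n$ and a positive integer $R$. The conditions $|u|\le R$, $1/R\le|\lambda_j|\le R$, and $|x_i-x_j|\ge1/R$ for $i\ne j$ define a compact set of data. The pairs $(f,g)$ having a tie in this set therefore form a closed set. This proves the first claim.

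In a tie, $f(x_i)-f(x_j)=u\cdot(g^I(x_i)-g^I(x_j))$. For $f\in\mathcal F$ and $i\ne j$ the left side is nonzero, so $g^I(x_i)\neq g^I(x_j)$. Then (1) rules out $n=1$. $\diamondsuit$

Thus $\mathcal F\setminus\mathcal T(g)$ is always a $G_\delta$ set, and only its density is in question. Let $\mathcal F_0$ consist of those $f\in\mathcal F$ whose difference quotients have a positive lower bound. Adding a small multiple of $x$ shows that $\mathcal F_0$ is dense in $\mathcal F$.

## 3 The set $\mathcal T(g)$ with at most three constraints

The next lemma is a subgradient form of the theorem in [11]. We include a proof, which uses Minty's parametrization [7] and a density argument of the kind used by Bates [1].

**Lemma 4** *If $\Theta_1,\Theta_2:\mathbf R^2\to\mathbf R$ are convex, then the set*
$$\{\Theta_1(v)-\Theta_2(v):\ \partial\Theta_1(v)\cap\partial\Theta_2(v)\ne\emptyset\}$$
*has Lebesgue measure zero.*

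**Proof:** Let $y$ and $y'$ be common subgradients at $v$ and $v'$, and put $z=v+y$, $z'=v'+y'$. For $a=1,2$,

$$0\le\Theta_a(v')-\Theta_a(v)-y\cdot(v'-v)\le(y'-y)\cdot(v'-v)\le|z'-z|^2.$$

Hence $H(z)=\Theta_1(v)-\Theta_2(v)$ is well defined and satisfies $|H(z')-H(z)|\le|z'-z|^2$. Extend $H$ by continuity to the closure $Z$ of its domain. Covering by squares shows that $H$ maps null sets to null sets. So it suffices to treat the density points of $Z$ in a given unit square.

Fix an integer $\ell\ge1$. If $z$ is a density point and $z'\in Z$ is close enough to $z$, each point $z+\frac j\ell(z'-z)$, $0<j<\ell$, is within $|z'-z|/\ell$ of $Z$. Summing along the resulting chain in $Z$ gives

$$|H(z')-H(z)|\le 9|z'-z|^2/\ell .$$

Let $Z_r$ be the set of density points $z$ in the square for which this holds for all $z'\in Z$ with $|z'-z|\le r$. Cutting the square into subsquares of diameter at most $r$ shows that $H(Z_r)$ has outer measure at most $18/\ell$. As $r\downarrow0$, the sets $Z_r$ increase and exhaust the density points in the square. Let $r\downarrow0$, and then $\ell\to\infty$. $\diamondsuit$

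Monotonicity allows us to handle one constraint more than the dimension in Lemma 4.

**Lemma 5** *If $k\le3$, then $\mathcal F\setminus\mathcal T(g)$ is dense in $\mathcal F$.*

**Proof:** Fix continuous functions $f$ and $w$. Call $t\in\mathbf R$ *bad* if $f+tw$ belongs to $\mathcal F$ and has a tie with $\sum_j\lambda_jw(x_j)\ne0$. We first show that the bad numbers form a null set.

Take a bad $t$ and such a tie. By Lemma 3 there is $i\in I$ with $g_i(x_0)\ne g_i(x_1)$. So we can choose strictly positive probabilities $\pi_j$ for which $q=\sum_j\pi_jg_i(x_j)$ is rational. For small $|s|$, the weights $\pi_j+s\lambda_j$ define a probability distribution on the points $x_j$. As $s$ varies, the mean of $g^I$ stays fixed, while the mean of $w$ sweeps out an interval. Choose two of these distributions, $\mu_1$ and $\mu_2$, under which $w$ has distinct rational means $r_1$ and $r_2$.

Delete coordinate $i$ from $g^I$ and from $u$, and append zeros if needed, to obtain $\bar g$ and $\bar u$ with two coordinates. Define convex functions on $\mathbf R^2$ by

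$$\Theta_a(v)=\max\Big\{\int(f-v\cdot\bar g)\,d\mu:\ \mu\in\mathcal M,\ \int g_i\,d\mu=q,\ \int w\,d\mu=r_a\Big\}.$$

Each $\mu_a$ maximizes $\int(f+tw-u\cdot g^I)\,d\mu$ over all of $\mathcal M$, so it attains $\Theta_a(\bar u)$. It follows that $-\int\bar g\,d\mu_1=-\int\bar g\,d\mu_2$ is a common subgradient at $\bar u$, and that

$$\Theta_1(\bar u)-\Theta_2(\bar u)=t\,(r_2-r_1).$$

By Lemma 4, $t$ lies in a null set determined by $(I,i,q,r_1,r_2)$. There are countably many such data, so the bad numbers form a null set.

Now take $f_0\in\mathcal F_0$ and put $f_{\mathbf t}(x)=f_0(x)+\sum_{l=1}^{k+1}t_lx^l$. For $\mathbf t$ in a small ball around $0$ we have $f_{\mathbf t}\in\mathcal F$. Let $B_l$ be the set of $\mathbf t$ in this ball for which $f_{\mathbf t}$ has a tie with $\sum_j\lambda_jx_j^l\ne0$. The set $B_l$ is $F_\sigma$, as in Lemma 3, and it is null on every line parallel to the $l$-th axis. Hence it is null.

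A tie has at most $k+2$ points, so by the Vandermonde determinant it satisfies $\sum_j\lambda_jx_j^l\ne0$ for some $1\le l\le k+1$. Therefore $f_{\mathbf t}\notin\mathcal T(g)$ for almost every $\mathbf t$ in the ball. $\diamondsuit$

## 4 The set $\mathcal T(g)$ below the critical exponent

In this section $k\ge4$, and $g$ has finite $p$-variation with $1\le p<(k-1)/(k-2)$.

Let $V(x)$ be the supremum of the $p$-variation sums over partitions of $[0,x]$. This function is continuous [3, Chapter 5], and $V(x')-V(x)\ge|g(x')-g(x)|^p$ for $x<x'$. Take a multiple of $x+V(x)$ as the new variable. This preserves $\mathcal F$, the supnorm and ties. We may therefore assume that $S=1$ and that $g$ is $\alpha$-Hölder, where $\alpha=1/p$.

Put $d=k-1$. The hypothesis on $p$ says that $(d-1)(1-\alpha)<\alpha$. Choose $\beta>1$, and then a positive integer $T$, so that

$$T\big(\alpha-(d-1)(\beta-\alpha)\big)>4(d-1).\tag{2}$$

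For $q=1,2,\dots$ put $h_q=2^{-q(T(\beta-\alpha)+4)}$ and $\tau_q=2^{-qT}$. By (2),

$$h_q^{1-d}\,\tau_q^{\alpha}\to0.\tag{3}$$

For each closed dyadic interval $J\subset[0,1]$, let $\psi_J(x)=\max\{0,\,1-\operatorname{dist}(x,J)/|J|\}$. This function equals $1$ on $J$, and it vanishes on each dyadic interval of the same length that is disjoint from $J$. Fix $f_0\in\mathcal F_0$ and consider the random objective

$$f=f_0+\varepsilon\sum_J|J|^\beta\,\xi_J\,\psi_J,$$

where the $\xi_J$ are independent and uniform on $[-1,1]$. At any point, at most three $\psi_J$ of a given length are nonzero. Since $\beta>1$, both the supnorm and the Lipschitz constant of $f-f_0$ are $O(\varepsilon)$. Take $\varepsilon>0$ so small that $f\in\mathcal F$ for every realization.

Fix $I$ and write $\mathcal L_u=f-u\cdot g^I$. For a dyadic interval $X$ and a cube $B\subset\mathbf R^k$, let $A(X,B)$ be the set of points that maximize $\mathcal L_u$ over $X$ for some $u\in B$. A *$q$-cube* is a cube of the grid $h_q\mathbf Z^k$. The next lemma is a multiscale isolation argument; compare [9].

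**Lemma 6** *There is a constant $K$ with the following property. For each $X$ and $R$, almost surely, for all large $q$ and all $q$-cubes $B$ meeting $\{|u|\le R\}$, the set $A(X,B)$ is covered by at most $K$ intervals of length $\tau_q$.*

**Proof:** Take $q$ with $2^{-q}<|X|$. Form a tree whose level $0$ is $X$, and whose level $i$, for $1\le i\le T$, consists of the dyadic subintervals of $X$ of length $2^{-iq}$. Each node has at most $2^q$ children. Given $B$, call a node *active* if it meets $A(X,B)$. Let $u_B$ be the center of $B$, and put $M(J)=\max_J\mathcal L_{u_B}$.

Let $J$ have level $i<T$, and let $x\in J$ maximize $\mathcal L_u$ over $X$, with $u\in B$. For all $x'\in J$,

$$\mathcal L_{u_B}(x')-\mathcal L_{u_B}(x)\le|u-u_B|\,|g(x')-g(x)|\le e_i,\qquad e_i:=K_0\,h_q2^{-iq\alpha},$$

where $K_0$ depends only on $g$ and $k$. So the values of $M$ on the active children of $J$ lie within $e_i$ of each other.

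If $J$ has at least $2\ell$ active children, then some $\ell$ of them are pairwise disjoint. Fix pairwise disjoint children $J_1,\dots,J_\ell$, and condition on all coefficients except $\xi_{J_2},\dots,\xi_{J_\ell}$. Then $M(J_1)$ is fixed, while $M(J_2),\dots,M(J_\ell)$ are independent and uniform on intervals of length $2\varepsilon2^{-(i+1)q\beta}$. Each falls within $e_i$ of $M(J_1)$ with probability at most

$$\varepsilon^{-1}e_i\,2^{(i+1)q\beta}\le\varepsilon^{-1}K_0\,h_q\,2^{q(T(\beta-\alpha)+1)}=\varepsilon^{-1}K_0\,2^{-3q}.$$

There are $O(h_q^{-k})$ cubes, $O(2^{qT})$ nodes, and at most $2^{q\ell}$ choices of children for each node. The probability that, for some cube, some node has at least $2\ell$ active children is therefore

$$O\big(h_q^{-k}\,2^{qT}\,2^{q\ell}\,2^{-3q(\ell-1)}\big).$$

This is summable in $q$ once $\ell$ is large in terms of $k,T,\alpha,\beta$. By the Borel–Cantelli lemma, almost surely the event does not occur for large $q$. The parent of an active node is active, so at most $K=(2\ell)^T$ nodes of level $T$ are then active. $\diamondsuit$

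**Lemma 7** *Almost surely $f\notin\mathcal T(g)$. Consequently, under the assumptions of this section, $\mathcal F\setminus\mathcal T(g)$ is dense in $\mathcal F$.*

**Proof:** Normalize ties so that $\lambda_0=1$. By Lemma 3, each tie has $n\ge2$ and admits the following data:

- an integer $R$ with $|u|\le R$ and $1/R\le|\lambda_j|\le R$;
- pairwise disjoint dyadic intervals $X_j\ni x_j$ of equal length;
- an index $i\in I$ such that the compact intervals $g_i(X_1)$ and $g_i(X_2)$ are disjoint.

There are countably many choices of $I$, $n$ and these data, so we fix one. The event that $f$ has a corresponding tie is measurable, as in Lemma 3. We show that it has probability zero.

Write $f=\tilde f+c\,\psi_{X_0}$, where $c=\varepsilon|X_0|^\beta\xi_{X_0}$, and condition on all other coefficients. Since $\psi_{X_0}$ is constant on each $X_j$, the sets $A(X_j,B)$ do not depend on $c$. We may assume that they satisfy the conclusion of Lemma 6. It suffices to show that the values of $c$ producing a tie form a null set.

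Put $\Phi_j(u)=\max_{X_j}(\tilde f-u\cdot g^I)$. A tie requires

$$\Phi_0(u)+c=\Phi_1(u)=\dots=\Phi_n(u).\tag{4}$$

The function $\Phi_1-\Phi_2$ is Lipschitz. It is monotone in $u_i$, with slope at least $\operatorname{dist}(g_i(X_1),g_i(X_2))$ in absolute value. Its zero set is therefore a Lipschitz graph over the other $k-1$ coordinates. The part of this graph in $\{|u|\le R\}$ meets $O(h_q^{-d})$ of the $q$-cubes.

Classify ties by a $q$-cube $B$ containing $u$ and, for each $j$, by an interval containing $x_j$ from the cover of $A(X_j,B)$. There are $O(h_q^{-d})$ classes. Take two ties in the same class, and mark the data of the second with primes. By (1) and (4),

$$\sum_j\lambda_j\Phi_j(u)=-c,\qquad\sum_j\lambda_j\Phi_j(u')=-c',$$

with the unprimed $\lambda_j$ in both sums. Using (1) again,

$$c-c'=\sum_j\lambda_j\Big[\Phi_j(u')-\Phi_j(u)+(u'-u)\cdot g^I(x_j)\Big].$$

The points $x_j$ and $x_j'$ attain $\Phi_j(u)$ and $\Phi_j(u')$, respectively. So the $j$-th bracket lies between $0$ and $(u'-u)\cdot(g^I(x_j)-g^I(x_j'))$. Hence $|c-c'|=O(h_q\tau_q^\alpha)$.

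The values of $c$ producing a tie thus have outer measure $O(h_q^{1-d}\tau_q^\alpha)$, which tends to zero by (3). Density follows because $f_0\in\mathcal F_0$ and the small number $\varepsilon$ were arbitrary. $\diamondsuit$

## 5 The set $\mathcal T(g)$ above the critical exponent

Now let $m=k-1\ge3$ and $\alpha=1/p<1-1/m$. We construct an $\alpha$-Hölder $g$ for which no $f\in\mathcal F$ is determinate. Increasing $\alpha$ only strengthens this conclusion, so we may assume

$$1/m<\alpha<1-1/m.$$

The first ingredient is an arc $(Y,Q)$ that rises above certain of its supporting hyperplanes at least as fast as a power, less than one, of a Cantor function $D$.

**Lemma 8** *There exist $\gamma\in(0,1)$, an integer $N\ge2$, a set $E\subset[0,1]$, a map $U:E\to\mathbf R^m_+$, and $\alpha$-Hölder functions $Y:[0,1]\to\mathbf R^m$, $Q:[0,1]\to\mathbf R$ and $D:[0,1]\to[0,1]$ such that:*

*(i) $D$ is nondecreasing and $D(E)=[0,1]$;*

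*(ii) $Y(t)<Y(1)$ whenever $t\in E$ and $D(t)<1/N$;*

*(iii) for all $t\in E$ and $t'\in[0,1]$,*
$$Q(t')-Q(t)-U(t)\cdot\big(Y(t')-Y(t)\big)\ \ge\ 2\,|D(t')-D(t)|^\gamma.$$

**Proof:** For a large integer $M$ put

$$N=M^m,\qquad r=\frac1{2N-1},\qquad\rho=r^\alpha,\qquad\sigma=\frac1{20\sqrt m\,M}.$$

Since $1<m\alpha<m-1$, we can choose $M$ so that $\rho\le\sigma$ and $\rho\sigma N>1$. Then $\rho\sigma=N^{-\gamma}$ for some $\gamma\in(0,1)$, and

$$\sqrt m\,M\sum_{j\ge1}\rho^j\ \le\ \sqrt m\,M\sum_{j\ge1}\sigma^j\ \le\ \tfrac1{10}.\tag{5}$$

List the points of $\{0,\dots,M-1\}^m$ as $a(0),\dots,a(N-1)$, starting with $0$ and ending with $(M-1,\dots,M-1)$. Let $E$ be the Cantor set of the numbers $t=\sum_{j\ge1}2\omega_jr^j$, with digits $\omega_j\in\{0,\dots,N-1\}$. It contains $0$ and $1$. For $t\in E$ write $a_j=a(\omega_j)$ and $V_j=\sum_{l<j}\sigma^la_l+\frac12\sigma^ja_j$, and define

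$$D(t)=\sum_j\omega_jN^{-j},\quad Y(t)=\sum_j\rho^ja_j,\quad U(t)=\sum_j\sigma^ja_j,\quad Q(t)=\sum_j\rho^j\,a_j\cdot V_j.$$

Extend $D$, $Y$ and $Q$ affinely across the gaps of $E$. Then $D$ is constant on each gap, and (i) holds. If $t\in E$ and $D(t)<1/N$, then $a_1=0$, which gives (ii).

Suppose the digits of $t,t'\in E$ first differ at place $n$. Then $|t-t'|\ge r^n$. The increments of $Y$ and $Q$ are $O(\rho^n)$, and so is that of $D$, because $1/N<\rho$. The three functions are thus $\alpha$-Hölder on $E$, and the affine extension preserves this.

For the same $t,t'$, put $b=a_n'-a_n$, so that $|b|\ge1$, and write $U=U(t)$. The left side of (iii) equals

$$\sum_j\rho^j\big[a_j'\cdot(V_j'-U)-a_j\cdot(V_j-U)\big].\tag{6}$$

The terms with $j<n$ vanish. By (5), the bracket for $j=n$ is

$$\tfrac12\sigma^n|b|^2-b\cdot\sum_{l>n}\sigma^la_l\ \ge\ \sigma^n\big(\tfrac12|b|^2-\tfrac1{10}|b|\big).$$

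For $j>n$, (5) gives $|V_j-U|\le\frac1{10}\sigma^n$ and $|V_j'-U|\le(|b|+\frac2{10})\sigma^n$. By (5) once more, these terms total at most $\frac1{10}(\rho\sigma)^n(|b|+\frac3{10})$ in absolute value. So (6) is at least

$$(\rho\sigma)^n\big(\tfrac12|b|^2-\tfrac15|b|-\tfrac3{100}\big)\ \ge\ \tfrac14(\rho\sigma)^n.$$

On the other hand, $|D(t')-D(t)|^\gamma\le N^{(1-n)\gamma}\le N(\rho\sigma)^n$. After multiplying both $Q$ and $U$ by $8N$, we obtain (iii) for $t'\in E$. On a gap the left side of (iii) is affine in $t'$ and the right side is constant, so (iii) holds there too. $\diamondsuit$

The second ingredient is a one-dimensional form of Tarski's fixed point theorem [14] that also controls the map around the fixed point.

**Lemma 9** *If $\Lambda:\mathbf R\to\mathbf R$ is bounded and nondecreasing, there is a $z$ such that $\Lambda(z)=z$ and $|\Lambda(y)-z|\le2|y-z|$ for all $y$.*

**Proof:** The function $\Psi(y)=\int_0^y\Lambda-y^2/2$ attains a global maximum at some $z$. Its one-sided derivatives give $\Lambda(z-)\ge z\ge\Lambda(z+)$, so $\Lambda(z)=z$ by monotonicity. For $e>0$,

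$$0\ge\Psi(z+2e)-\Psi(z)=\int_z^{z+2e}(\Lambda(y)-z)\,dy-2e^2\ge e\,\big(\Lambda(z+e)-z\big)-2e^2.$$

Hence $0\le\Lambda(z+e)-z\le2e$. The argument to the left of $z$ is symmetric. $\diamondsuit$

We now define $g$. Choose infinitely many pairwise disjoint intervals $[s_j-\eta_j,\,s_j+2\eta_j]$ inside $[\frac1{4N},\frac1{2N}]$, with $\eta_j>0$. Necessarily $\eta_j\to0$. Let $\varphi_1=0$. Let $\varphi_2$ and $\varphi_3$ vanish outside these intervals, satisfy

$$\varphi_2(s)=s-s_j,\qquad\varphi_3(s)=\eta_j\qquad\text{for }s\in[s_j,s_j+\eta_j],$$

and interpolate affinely on the outer thirds. All three functions are $1$-Lipschitz.

Rescale so that $S=3$. For $t\in[0,1]$ put

$$x_1(t)=1-t,\qquad x_2(t)=1+t,\qquad x_3(t)=3-t,$$

$$g(x_i(t))=\big(-Y(t),\ Q(t)+\varphi_i(D(t))\big)\in\mathbf R^{m+1}.\tag{7}$$

The definitions agree at $x=1$ and $x=2$, because each $\varphi_i$ vanishes at $0$ and $1$. So $g$ is an $\alpha$-Hölder function on $[0,3]$. It runs through three nearby copies of the arc, and the middle copy is traversed in the direction opposite to the other two. This reversal turns any increasing objective into a monotone map to which Lemma 9 applies.

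**Lemma 10** *For the function $g$ in (7), no $f\in\mathcal F$ is determinate.*

**Proof:** Fix $f\in\mathcal F$. Put $f_i(t)=f(x_i(t))$, $H=f(3)-f(0)$, and

$$\lambda(t)=\frac{f_2(t)-f_1(t)}{f_3(t)-f_1(t)}\in[0,1].$$

Write $\Delta$ for the increment of a function from $t$ to $t'$. Direct calculation gives

$$\Delta f_2-(1-\lambda(t))\,\Delta f_1-\lambda(t)\,\Delta f_3=\big(f_3(t')-f_1(t')\big)\,\Delta\lambda.$$

Since $f_2$ increases while $f_1$ and $f_3$ decrease, no cancellation occurs on the left. Hence $\lambda$ is nondecreasing, and

$$|\Delta f_2|+(1-\lambda(t))\,|\Delta f_1|+\lambda(t)\,|\Delta f_3|\le H\,|\Delta\lambda|.\tag{8}$$

The set $D^{-1}([\frac1{4N},\frac1{2N}])$ is a compact subset of $(0,1)$. So there is $\kappa\in(0,\frac12]$ such that, on this set, $\kappa\le\lambda\le1-\kappa$ and $f_3-f_1\ge\kappa H$. Choose $j$ with $\eta_j^{1-\gamma}\le\kappa^3$, and write $s=s_j$ and $\eta=\eta_j$.

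*Three collinear points.* For each $y\in[0,1]$ pick $\theta(y)\in E$ with $D(\theta(y))=s+\eta y$. The function $\Lambda=\lambda\circ\theta$ is nondecreasing, with values in $[\kappa,1-\kappa]$. Extend it to $\mathbf R$ by its values at $0$ and $1$. Let $z\in[\kappa,1-\kappa]$ be the point given by Lemma 9, and put $t=\theta(z)$. Then $\lambda(t)=z$, and the numbers $\varphi_i(D(t))$, $i=1,2,3$, are $0$, $\eta z$ and $\eta$. Writing $x_i=x_i(t)$, we get

$$(f,g)(x_2)=(1-z)\,(f,g)(x_1)+z\,(f,g)(x_3).\tag{9}$$

*A bound on the increments of $f$.* Let $t'\in[0,1]$ and $y=(D(t')-s)/\eta$. If $0<y<1$, then $\Lambda(y-)\le\lambda(t')\le\Lambda(y+)$, so Lemma 9 gives $|\Delta\lambda|\le2|y-z|=2|\Delta D|/\eta$. Otherwise $|\Delta D|\ge\kappa\eta$. In both cases

$$|\Delta\lambda|\le\min\Big\{1,\frac{|\Delta D|}{\kappa\eta}\Big\}\le\Big(\frac{|\Delta D|}{\kappa\eta}\Big)^\gamma.$$

Put $v=(f_3(t)-f_1(t))/\eta$, so that $H\le v\eta/\kappa$. By (8) and the choice of $\eta$,

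$$|\Delta f_i|\le\frac H\kappa\,|\Delta\lambda|\le v\,\frac{\eta^{1-\gamma}}{\kappa^{2+\gamma}}\,|\Delta D|^\gamma\le v\,|\Delta D|^\gamma,\qquad i=1,2,3.\tag{10}$$

*A common multiplier.* Let $u=v\,(U(t),1)\ge0$ and $\mathcal L=f-u\cdot g$. By the choice of $v$ we have $\mathcal L(x_1)=\mathcal L(x_3)$, and by (9) this is also $\mathcal L(x_2)$. For any $i$ and $t'$, (10) and Lemma 8(iii) give

$$\begin{aligned}\mathcal L(x_i(t'))-\mathcal L(x_i)&=\Delta f_i-v\big(\Delta Q-U(t)\cdot\Delta Y\big)-v\,\Delta(\varphi_i\circ D)\\&\le v\big(|\Delta D|^\gamma-2|\Delta D|^\gamma+|\Delta D|\big)\le0.\end{aligned}$$

So $x_1$, $x_2$ and $x_3$ all maximize $\mathcal L$ on $[0,3]$.

*Two solutions.* Take $C=g(x_2)$. Every feasible $\mu$ satisfies $\int f\,d\mu\le\max\mathcal L+u\cdot C$. Let $\delta_x$ denote the unit mass at $x$. By (9), the two distinct distributions

$$\delta_{x_2}\qquad\text{and}\qquad(1-z)\,\delta_{x_1}+z\,\delta_{x_3}$$

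meet all constraints with equality and attain this bound. Both therefore solve P.

It remains to check that $C$ is strictly feasible. Under $(1-e)\,\delta_{x_1}+e\,\delta_0$, the mean of $g$ is

$$\big(-Y(t)-e\,(Y(1)-Y(t)),\ \ Q(t)+e\,(Q(1)-Q(t))\big).$$

By Lemma 8(ii), for small $e>0$ this is strictly below $C=(-Y(t),\,Q(t)+\eta z)$. $\diamondsuit$

## 6 Conclusion

By Lemmas 3, 5 and 7, the set $\mathcal F\setminus\mathcal T(g)$ is a dense $G_\delta$ in $\mathcal F$ under the hypotheses of (a) or (b). Lemma 2 then gives those two parts and the bound on the support. Lemma 10 gives (c). This completes the proof of Proposition 1.

The failure in (c) needs both a fixed $g$ and a monotone $f$.

First, suppose $g$ may also be perturbed. Lipschitz functions are dense among continuous ones, and each is covered by Lemma 5 or Lemma 7. With Lemma 3, this shows that for every $k$ the pairs without a tie form a dense $G_\delta$ subset of $\mathcal F\times C([0,S],\mathbf R^k)$.

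Second, suppose $f$ need not be monotone, and let $g$ be $\alpha$-Hölder for any $\alpha\in(0,1]$. Repeat Section 4 with an arbitrary continuous $f_0$, with $d=k$, and with $\beta>\alpha$ so close to $\alpha$ that (2) can be met. Lemma 6 is unchanged. In Lemma 7, omit the index $i$ and the Lipschitz graph, and use all $O(h_q^{-k})$ cubes that meet the ball; then $n\ge2$ is not needed. It follows that a generic $f\in C[0,S]$ is determinate. Thus, for the function $g$ in (7), a generic continuous objective is determinate although no strictly increasing one is.

We have not decided the case $p=(k-1)/(k-2)$ with $k\ge4$.
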